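# The Lipschitz Price of Progressively Growing a One-Step Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

PaGoDA distills a low-resolution diffusion model and grows the resulting decoder to high resolution, using a reconstruction loss to keep the image in place. We ask whether this route leads to a smooth generator whenever the data have one. It does not. We construct data whose $n$ low-resolution pixels are independent and which have exact $O(1)$-Lipschitz generators at both resolutions. Yet every realistic decoder with Lipschitz constant $o(n)$ reconstructs almost as badly as an independent sample, even with injected noise. The order $n$ is sharp, and a lookup table attains it. Without the reconstruction loss, the price does not grow with dimension. Replacing a $D$-dimensional latent by an $n$-dimensional one, for $d$-dimensional outputs compared in total variation at noise level $\sigma$, costs a worst-case factor $\sigma^{-(d/n-d/D)}$, up to logarithms, when the dimensions are large and proportional.

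## 1 Introduction

PaGoDA [1] trains a diffusion model on downsampled data (Stage 1), distills it through DDIM inversion (Stage 2), and extends the decoder to higher resolutions (Stage 3). Its Wasserstein guarantees depend on the decoder's Lipschitz constant, which is assumed finite. Its experiments show that objects move at each resolution jump unless the reconstruction loss holds them in place [1, Figure 3].

These observations suggest a question. *If the data have a smooth one-step generator at full resolution, how much rougher must a generator be when it is built in PaGoDA's way?*

The pipeline imposes two constraints. The latent keeps the base dimension $n$, and its meaning is fixed by a teacher that has never seen the fine details. We determine the worst-case price with and without the second constraint.

> **The Price of the Pipeline**
>
> **With the reconstruction loss.** One resolution jump can raise the Lipschitz constant from $O(1)$ to order $n$, and no further.
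>
> **Without it.** The small latent costs $\sigma^{-(d/n-d/D)}$, up to logarithms. This depends on the dimensions only through their ratios.

The closest earlier results concern restoration. Ohayon et al. [2] show that a *deterministic* restorer becomes rough as its joint law with the measurement approaches the true one. Gupta et al. [3] show, *assuming one-way functions*, that posterior sampling can be intractable when unconditional sampling is easy. Our obstruction is geometric and unconditional. It holds at fixed accuracy, covers randomized decoders, and excludes even weak agreement with the low-resolution image. Appendix A.4 gives further comparisons and credits the proof techniques.

## 2 Preliminary

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, $\Phi$ the distribution function of $\gamma_1$, and $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2I)$. A decoder $G$ generates $p_G=G\sharp\gamma_n$. We write $\|\nabla G\|$ for the operator norm of its Jacobian.

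Up to scale, average pooling is an orthogonal projection $P$. We choose coordinates in which $P$ keeps the first $n$ entries. Let $G_0$ be the exact DDIM map from $\gamma_n$ to $P\sharp p_{\rm data}$. Stage 3 uses
$$\mathcal L_{\rm rec}(G)=\mathbb E_{X\sim p_{\rm data}}\big|X-G\big(G_0^{-1}(PX)\big)\big|^2 .$$

With an optimal discriminator, the adversarial loss measures Jensen–Shannon divergence, which is small exactly when total variation is small. A Lipschitz decoder with fewer inputs than outputs has a singular law, so we add the same noise to real and generated samples:
$$\mathrm{TV}_\sigma(\mu,\nu):=\mathrm{TV}(\mu*\varphi_\sigma,\nu*\varphi_\sigma).$$

## 3 The Lipschitz Price of Progressive Growing

### 3.1 Stage 3: Growing with the Reconstruction Loss

Consider one jump, from $\mathbb R^n$ to $\mathbb R^{4n}$.

**Theorem 3.1.** [Informal] *Fix a small $\delta>0$, and then a small $\sigma>0$. For large $n$, there are data with an exact $O(1)$-Lipschitz generator and a $2$-Lipschitz teacher $G_0$ such that, among decoders with $\mathrm{TV}_\sigma(p_G,p_{\rm data})\le\delta$:*

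1. *some decoder is $O(1)$-Lipschitz;*
2. *every $o(n)$-Lipschitz decoder has $\mathcal L_{\rm rec}\ge(1-7\delta)n$;*
3. *some $O(n)$-Lipschitz decoder has $\mathcal L_{\rm rec}\le17\delta n$.*

On these data, ignoring the latent and returning a fresh sample has loss at most $(1+2\delta^2)n$. A smooth, realistic decoder must therefore replace the base image by an essentially uncorrelated one. The lower bound also holds for the root-mean-square Jacobian norm. The decoder in item 3 is an interpolated lookup table, and the same construction works for any bounded data with a Lipschitz teacher.

In the example, the fine details store a message and the coarse pixels store sparse parity checks of it. The checks are a smooth function of the message and are exactly independent, so the teacher sees no structure. A grown decoder must find a message that fits the checks it is given. We show that no continuous choice of message can follow the checks while the latent diffuses.

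### 3.2 Stages 2 and 3: Keeping the Latent Small

We now drop the reconstruction loss. Suppose the data at the current resolution are $F\sharp\gamma_D$, where $F:\mathbb R^D\to\mathbb R^d$ is $1$-Lipschitz. For example, $F$ may be a full-resolution generator followed by downsampling.

**Theorem 3.2.** [Informal] *Let $n,d\le D$ be large and proportional. In the worst case over $F$, the least Lipschitz constant of a decoder $G:\mathbb R^n\to\mathbb R^d$ with $\mathrm{TV}_\sigma(p_G,F\sharp\gamma_D)\le1/2$ is*
$$\sigma^{-(d/n-d/D)},$$
*up to powers of $\log(1/\sigma)$.*

For the $64\times64$ to $512\times512$ schedule of [1], the exponents are as follows.

| Output resolution | $64^2$ | $128^2$ | $256^2$ | $512^2$ |
|---|---|---|---|---|
| Volume counting, $d/n-1$ | $0$ | $3$ | $15$ | $63$ |
| Theorem 3.2 | $63/64$ | $63/16$ | $63/4$ | $63$ |

Volume counting gives the worst case only at the last resolution. At the base, latent and output have equal dimension, yet downsampling can cost almost a full factor $1/\sigma$.

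The rigorous versions are Corollary A.6 for Theorem 3.1, and Theorems A.7 and A.8 for Theorem 3.2.

## 4 Conclusion

Smooth generators at two resolutions need not be compatible. A small latent costs a power of the noise level, with exponent $d/n-d/D$. Tying that latent to a low-resolution teacher can cost a factor proportional to the number of pixels, even when the teacher is exact.

## A Theoretical Analysis

### A.1 Preliminaries

Throughout, $W$ is an independent standard Gaussian vector. We use Gaussian concentration, the Gaussian Poincaré inequality, Hoeffding's inequality, and three further standard facts.

- **Kirszbraun.** A Lipschitz map from a subset of one Euclidean space to another extends with the same constant.
- **Hypercontractivity.** For $r$-correlated standard Gaussian vectors with $r\ge0$, $\mathbb E\,h(X)h(X')\le\|h\|_{1+r}^2$.
- **Hardy–Littlewood.** The centered maximal function of $f\in L^1(\mathbb R^n)$ exceeds $\lambda$ on a set of volume at most $3^n\|f\|_1/\lambda$.

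Both upper bounds use the following form of soft covering [11].

**Lemma A.1.** *Let $X\sim\mu$, and let $Y=F(X)+\sigma W$ have density $p_\sigma$. For a set $\mathcal A$ of pairs, put*
$$h_y(x)=\frac{\varphi_\sigma(y-F(x))}{p_\sigma(y)}\,\mathbf 1_{\mathcal A}(x,y),$$
*so that $\int h_y\,d\mu\le1$. If $\nu$ is a random probability measure with mean $\mu$, then*
$$\mathbb E\,\mathrm{TV}_\sigma(F\sharp\nu,F\sharp\mu)\le\mathbb P\big((X,Y)\notin\mathcal A\big)+\sup_y\mathrm{Var}\Big(\int h_y\,d\nu\Big)^{1/2}.$$
*Moreover, $\mathbb P(p_\sigma(Y)\le e^{-n}g(Y))\le e^{-n}$ for every probability density $g$.*

*Proof.* The density of $(F\sharp\nu)*\varphi_\sigma$ is at least $p_\sigma(y)\int h_y\,d\nu$. Hence the total variation is at most
$$\int p_\sigma(y)\Big(1-\int h_y\,d\mu\Big)dy+\int p_\sigma(y)\Big|\int h_y\,d(\nu-\mu)\Big|dy .$$
Take expectations. For the last claim, integrate $p_\sigma\le e^{-n}g$ over the set where it holds. ∎

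### A.2 Analysis of Growing with the Reconstruction Loss

#### A.2.1 Lower Bound

Let $G_0(z)_i=-\cos(\pi\Phi(z_i))$. This map is odd and $2$-Lipschitz, satisfies $|G_0|\le\sqrt n$, and generates independent arcsine variables of variance $1/2$. It is the DDIM map of that law, because the probability flow of a product measure acts by an increasing map in each coordinate.

**Theorem A.2.** *For each $\delta\in(0,1/100]$ there are $C,c,c_0>0$, with $c_0\le\delta/36$, such that the following holds for all large $n$. There are a $C$-Lipschitz map $F:\mathbb R^{2n}\to\mathbb R^{4n}$ and a closed set $\mathcal T$ such that $p_{\rm data}=F\sharp\gamma_{2n}$ satisfies*
$$P\sharp p_{\rm data}=G_0\sharp\gamma_n,\qquad p_{\rm data}(\mathcal T)\ge1-e^{-cn},$$
*and the part of $F$ discarded by $P$ has norm $\delta\sqrt n$. For $Z\sim\gamma_n$, every locally Lipschitz $G:\mathbb R^n\to\mathbb R^{4n}$ satisfies*
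$$\mathbb P\Big(\mathrm{dist}(G(Z),\mathcal T)\le c_0\sqrt n,\ \ \langle PG(Z),G_0(Z)\rangle\ge\delta n\Big)\le C\,\frac{1+\mathbb E\|\nabla G(Z)\|^2}{n^2}.\tag{1}$$

By conditioning, (1) extends to decoders $G(z,w)$ with any independent seed $w$. Only the Jacobian in $z$ appears.

The proof needs two lemmas. For a prime $Q$, write $\omega^s=e^{2\pi\mathrm i s/Q}$, and let $\mathrm{wt}$ denote Hamming weight on $\mathbb Z_Q^n$.

**Lemma A.3.** *Fix a prime $Q\ge3$, $\delta_1\in(0,1)$, and $0<\eta_1<\eta$. Put $\kappa=\delta_1^2/16$, and suppose Hamming balls of radius $2\eta n$ have at most $e^{\kappa n}$ points. There is $K$ such that, for large $n$, some $A\in\mathbb Z_Q^{n\times n}$ and $I\subset[n]$ satisfy:*

1. *$\mathrm{Re}\sum_i\omega^{(Au)_i}\le\delta_1n$ whenever $\eta_1n\le\mathrm{wt}(u)\le2\eta n$;*
2. *$|I|\ge(1-\delta_1)n$, the rows in $I$ are linearly independent, and the submatrix they form has at most $K$ nonzero entries per row and column.*

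*Proof.* Independently, let each entry be uniform on $\mathbb Z_Q$ with probability $k/n$ and zero otherwise, where $k$ is a large constant.

For $u$ as in item 1, the terms $\omega^{(Au)_i}$ are independent with mean $(1-k/n)^{\mathrm{wt}(u)}\le\delta_1/2$. By Hoeffding's inequality and a union bound, item 1 fails with probability at most $e^{\kappa n-\delta_1^2n/8}=o(1)$.

For any $u$,
$$\mathbb P(u^\top A=0)\le Q^{-n}\big(1+Qe^{-k\,\mathrm{wt}(u)/n}\big)^n.$$
The expected size of the left kernel is thus at most $e^{\kappa n}+(1+Qe^{-2k\eta})^n\le2e^{\kappa n}$. So the corank is at most $\delta_1n/2$ with probability $1-o(1)$.

Call a row heavy if it has more than $K$ nonzero entries, or has a nonzero entry in a column that does. This has probability at most $(k+k^2)/K$. For large $K$, at most $\delta_1n/2$ rows are heavy with probability at least $3/4$. Take $I$ to be a maximal independent set of the other rows. ∎

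**Lemma A.4.** *Let $Z_t$ be the stationary Ornstein–Uhlenbeck process with generator $\Delta-z\cdot\nabla$. Let $\psi\in H^1(\gamma_n)$ be nonzero, take values in $[0,1]$, and vanish outside a closed set $S$. Then*
$$\mathbb P(Z_t\in S\text{ for all }t\le T)\ge\|\psi\|_2^2\exp\big(-T\|\nabla\psi\|_2^2/\|\psi\|_2^2\big).$$

*Proof.* Let $\mathsf P_t$ be the semigroup. The operator $\mathsf K=\mathbf 1_S\mathsf P_{T/J}\mathbf 1_S$ is positive semidefinite. Jensen's inequality for the spectral measures of $\mathsf K$ and of the generator gives
$$\frac{\langle\psi,\mathsf K^J\psi\rangle}{\|\psi\|_2^2}\ge\Big(\frac{\langle\psi,\mathsf P_{T/J}\psi\rangle}{\|\psi\|_2^2}\Big)^J\ge\exp\Big(-T\frac{\|\nabla\psi\|_2^2}{\|\psi\|_2^2}\Big).$$
Also $\langle\psi,\mathsf K^J\psi\rangle\le\mathbb P(Z_{jT/J}\in S\text{ for }0\le j\le J)$. Let $J\to\infty$ through powers of two, using continuity of paths and closedness of $S$. ∎

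***Proof of Theorem A.2.***

**Parameters.** Put $\delta_1=\delta^2/1000$ and take a prime $Q\ge100/\delta$. Choose $\eta$ small enough for the hypothesis of Lemma A.3. Put $T=\log(16/\delta)$, and choose $N$ so that $h=T/N$ satisfies $2h+2\sqrt{e^{2h}-1}\le\delta/8$. Set
$$M_0=\lceil32/\delta^2\rceil,\qquad M=NM_0,\qquad\eta_1=\eta/(2M).$$
Take $K,A,I$ from Lemma A.3. Finally, choose $\xi,c_0>0$ with
$$2\xi K\le\delta_1,\qquad c_0\le\delta/36,\qquad(Q/4)^2\big(7c_0/\delta+4\sqrt{2\xi}\big)^2\le\eta_1.\tag{2}$$

**The data.** Let $\mathrm{st}$ be the continuous staircase with $\mathrm{st}(t+1)=\mathrm{st}(t)+1$ that vanishes on $[0,1-\xi]$ and is linear on $[1-\xi,1]$. Regard the entries of $A$ as integers in $[0,Q)$. For $g,g'\in\mathbb R^n$, define
$$s_j=\mathrm{st}(Q\Phi(g_j)),\qquad u_i=\begin{cases}(As)_i+\Phi(g_i'),&i\in I,\\ Q\Phi(g_i'),&i\notin I.\end{cases}$$
Put $x_j=\omega^{s_j}$ and $y_i=\mathrm{Re}\,\omega^{u_i}$, and let
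$$F(g,g')=(y,\delta x,0)\in\mathbb R^n\times\mathbb C^n\times\mathbb R^n.$$
The rows in $I$ form a matrix of norm at most $KQ$, so $\mathrm{Lip}(F)$ is bounded in terms of $\delta$.

For Gaussian inputs, $s=a+f$, where $a_j=\lfloor Q\Phi(g_j)\rfloor$. The vector $a$ is uniform and independent of $f$, and the $f_j$ vanish independently with probability $1-\xi$. Given $f$, the vector $(Aa)_I$ is uniform on $\mathbb Z_Q^I$. Hence $u$ is uniform on $(\mathbb R/Q\mathbb Z)^n$, and $y\sim G_0\sharp\gamma_n$.

Let $\mathcal T_a$ be the closure of the set of values of $F$ with this $a$ and with at most $2\xi n$ nonzero $f_j$. The union $\mathcal T=\bigcup_a\mathcal T_a$ has probability at least $1-e^{-2\xi^2n}$. Put $v(a)=(\omega^{(Aa)_i})_{i\le n}$. On $\mathcal T_a$,
$$|x-\omega^a|\le2\sqrt{2\xi n},\qquad|y-\mathrm{Re}\,v(a)|\le\Big(\frac{2\pi}Q+2\sqrt{\delta_1+2\xi K}\Big)\sqrt n\le\frac\delta6\sqrt n.\tag{3}$$

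**Labels along a path.** Consider the closed set
$$S=\big\{z:\ \mathrm{dist}(G(z),\mathcal T)\le2c_0\sqrt n,\ \ \langle PG(z),G_0(z)\rangle\ge3\delta n/4\big\}.$$
Label $z\in S$ by the lexicographically first $a$ with $\mathrm{dist}(G(z),\mathcal T_a)<3c_0\sqrt n$. By (3), this label satisfies
$$\langle\mathrm{Re}\,v(a),G_0(z)\rangle\ge\delta n/2.\tag{4}$$

We claim that
$$\mathbb P(Z_t\in S\text{ for all }t\le T)\le Ce^{-cn}.\tag{5}$$
Suppose the path stays in $S$. Choose finitely many times from $0$ to $T$ such that consecutive outputs of $G$ differ by at most $c_0\sqrt n$. Call their labels $a_0,\dots,a_J$. Distinct $Q$-th roots of unity are at least $4/Q$ apart, so (2) and (3) give
$$\mathrm{wt}(a_{j+1}-a_j)\le\eta_1n.$$

**The label must travel.** Condition on $Z_0$, which determines $a_0$. Assume $|Z_0|\le2\sqrt n$, which fails with probability at most $e^{-n/2}$. For fixed $a$, the quantity $\langle\mathrm{Re}\,v(a),G_0(Z_T)\rangle$ is a sum of independent terms in $[-1,1]$. Since $G_0$ is odd and $2$-Lipschitz, its mean is at most $4e^{-T}n=\delta n/4$. It therefore reaches $\delta n/2$ with probability at most $e^{-\delta^2n/32}$.

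At most $e^{\kappa n}$ labels lie within distance $\eta n$ of $a_0$. By (4) and a union bound, $\mathrm{wt}(a_J-a_0)>\eta n$ outside an event of probability $Ce^{-cn}$.

For $r=0,\dots,M-1$, select the first label whose distance from $a_0$ is at least $2r\eta_1n$. That distance is at most $(2r+1)\eta_1n$. The selected labels thus have pairwise distances in $[\eta_1n,2\eta n]$. By Lemma A.3, any two of them satisfy
$$\mathrm{Re}\langle v(a),v(a')\rangle\le\delta_1n.\tag{6}$$

**The base image cannot agree with all these labels.** Divide $[0,T]$ into $N$ intervals of length $h$. From a left endpoint $t_0$, write
$$Z_{t_0+t}=e^{-t}\big(Z_{t_0}+B_{e^{2t}-1}\big),$$
where $B$ is a Brownian motion. By Lévy's maximal inequality and the choice of $h$, the path stays within $\delta\sqrt n/8$ of $Z_{t_0}$ on every interval, except with probability $3Ne^{-n/2}$.

By (4), each label then satisfies $\langle\mathrm{Re}\,v(a),b\rangle\ge\delta n/4$ for one of the $N$ vectors $b=G_0(Z_{t_0})$. Some $M_0$ selected labels share the same $b$. Summing over them and using (6),
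$$M_0\delta n/4\le\sqrt n\,\Big|\sum v(a)\Big|\le n\sqrt{M_0+M_0^2\delta_1}.$$
This gives $\delta^2/16\le\delta^2/32+\delta^2/1000$, a contradiction. Hence (5) holds.

**From paths to the Jacobian.** We may assume $\mathbb E\|\nabla G\|^2<\infty$. Let $\psi$ be the product of two piecewise linear cutoffs, one in $\mathrm{dist}(G,\mathcal T)$ and one in $\langle PG,G_0\rangle$. Choose them so that $\psi=1$ on the event in (1) and $\psi=0$ outside $S$. Since $|PG|\le2\sqrt n$ on $S$,
$$|\nabla\psi|\le C(1+\|\nabla G\|)/\sqrt n\quad\text{a.e.}$$
By Lemma A.4 and (5), either $\|\psi\|_2^2\le Ce^{-cn/2}$ or $\|\psi\|_2^2\le2T\|\nabla\psi\|_2^2/(cn)$. Both cases imply (1). ∎

#### A.2.2 Matching Upper Bound

**Theorem A.5.** *Fix $\sigma,\delta\in(0,1)$ and $\Lambda>0$. Let $p_{\rm data}$ be supported in the ball of radius $2\sqrt n$ in $\mathbb R^{4n}$. Let $G_0$ be any $\Lambda$-Lipschitz map with $G_0\sharp\gamma_n=P\sharp p_{\rm data}$. For large $n$, some decoder $G$ with values in that ball satisfies*
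$$\mathrm{Lip}(G)\le C(\sigma,\delta,\Lambda)\,n,\qquad\mathrm{TV}_\sigma(p_G,p_{\rm data})\le\delta.$$
*Moreover, with probability at least $1-\delta$, $G(Z)\in\mathrm{supp}\,p_{\rm data}$ and $|PG(Z)-G_0(Z)|\le\delta\sqrt n$.*

***Proof of Theorem A.5.*** Couple $Z\sim\gamma_n$ and $X\sim p_{\rm data}$ so that $PX=G_0(Z)$. Put $R=4n\log(1/\sigma)+14n$. In Lemma A.1, take $F$ to be the identity and
$$\mathcal A=\{\varphi_\sigma(y-x)\le e^Rp_\sigma(y)\}.$$
Since $|Y|\le5\sqrt n$ with probability $1-o(1)$, comparison with $g=\varphi_1$ gives $\mathbb P(\mathcal A)=1-o(1)$.

Choose a constant $\varepsilon$ with $2\Lambda\varepsilon\le\delta$ and $(e\varepsilon^2)^{n/2}\le e^{-R-n}$. Every ball of radius $r=\varepsilon\sqrt n$ then has Gaussian measure at most $e^{-R-n}$.

As in [12], let centers arrive by a Poisson process on $\mathbb R^n\times[0,\infty)$, and assign each $z$ to the first center within distance $r$. Put $s=\delta r/(4n)$. Call $z$ *padded* if its cell contains the ball of radius $s$ around it. This has probability at least
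$$\Big(\frac{r-s}{r+s}\Big)^n\ge1-\delta/2.$$
Fix a partition whose padded points have measure at least $1-\delta/2$.

For each cell $V$ of positive measure, independently draw $X_V$ from the law of $X$ given $Z\in V$. The measure $\nu$ that puts mass $\gamma_n(V)$ at $X_V$ has mean $p_{\rm data}$, and
$$\mathrm{Var}\int h_y\,d\nu\le\sum_V\gamma_n(V)^2\,\mathbb E\,h_y(X_V)^2\le e^{-n}.$$
For large $n$, some draw therefore has $\mathrm{TV}_\sigma(\nu,p_{\rm data})\le\delta/2$.

Set $G=X_V$ on the padded points of $V$. There $|PG-G_0|\le2\Lambda r\le\delta\sqrt n$. Padded points of different cells are at least $s$ apart, so the Lipschitz constant is at most $4\sqrt n/s=16n/(\delta\varepsilon)$. Extend by Kirszbraun and project onto the ball. The unpadded points add at most $\delta/2$ to the total variation. ∎

**Corollary A.6.** *Take the data of Theorem A.2 and fix $0<\sigma\le c_0/6$. There are $C',c'>0$ such that, for large $n$, the decoders with $\mathrm{TV}_\sigma(p_G,p_{\rm data})\le\delta$ satisfy:*

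1. *one of them is $C'$-Lipschitz;*
2. *each one with $\mathbb E\|\nabla_zG\|^2\le c'n^2$, with or without an additional seed, has $\mathcal L_{\rm rec}\ge(1-7\delta)n$;*
3. *one of them is $C'n$-Lipschitz and has $\mathcal L_{\rm rec}\le17\delta n$.*

*Proof.* Item 1 follows from Theorem A.7 below, after rescaling $F$. Item 3 follows from Theorem A.5, which gives $\mathcal L_{\rm rec}\le5\delta^2n+16\delta n$.

For item 2, let $\mathcal T'=\mathcal T\cap\{|y|^2\ge(1/2-\delta)n\}$. With probability $1-o(1)$, the data lie in $\mathcal T'$ and $|W|\le3\sqrt n$. The total variation bound therefore gives $\mathrm{dist}(G,\mathcal T')\le6\sigma\sqrt n\le c_0\sqrt n$ with probability at least $1-\delta-o(1)$. For small $c'$, (1) shows that with probability at least $1-2\delta$,
$$|PG|^2\ge(\tfrac12-2\delta)n,\qquad|G_0|^2\ge(\tfrac12-\delta)n,\qquad\langle PG,G_0\rangle\le\delta n.$$
Thus $\mathcal L_{\rm rec}\ge\mathbb E|G_0-PG|^2\ge(1-2\delta)(1-5\delta)n$. ∎

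### A.3 Analysis of the Small Latent

#### A.3.1 Upper Bound

**Theorem A.7.** *Let $8\le n\le D$ and $\sigma\in(0,1]$, and let $F:\mathbb R^D\to\mathbb R^d$ be $1$-Lipschitz. Put $R=d\log(4/\sigma)+2n$ and $B=\log(16R/n)$. For a universal $C$, some $G:\mathbb R^n\to\mathbb R^d$ satisfies*
$$\mathrm{TV}_\sigma(p_G,F\sharp\gamma_D)\le\frac C{\sqrt n},\qquad\mathrm{Lip}(G)\le C\sqrt{(1+d/n)B}\,\Big(\frac4\sigma\Big)^{\frac d{n-3}-\frac dD}.$$

***Proof of Theorem A.7.*** Assume $\mathbb EF=0$. Put $m=n-3$ and $\Gamma=e^{R(1/m-1/D)}$. Let $k$ be the least even integer above $C_0B\Gamma^2$, where $C_0$ is large. Define a random map $U:\mathbb R^n\setminus\{0\}\to\mathbb R^D$ by
$$U_i(z)=\big\langle g_i,(z/|z|)^{\otimes k}\big\rangle,$$
with independent standard Gaussian tensors $g_i$. Each $U(z)$ has law $\gamma_D$. The correlation of $U(z)$ and $U(z')$ is $t^k$, where $t$ is the cosine of the angle between $z$ and $z'$. We apply Lemma A.1 to $\nu=U\sharp\gamma_n$.

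**Truncation.** Let
$$\mathcal A=\{\varphi_\sigma(y-F(x))\le e^Rp_\sigma(y),\ |x|^2\le2D\}.$$
By the Poincaré inequality and concentration, $|Y|\le\sqrt{1+\sigma^2}(\sqrt d+\sqrt n)$ except with probability $e^{-n/2}$. On this event, with $g=\varphi_{\sqrt{1+\sigma^2}}$,
$$\log\frac{\varphi_\sigma(Y-F(X))}{g(Y)}\le d\log\frac{\sqrt2}\sigma+d+n\le R-n.$$
Together with Chebyshev's inequality for $|X|^2$, this gives $\mathbb P(\mathcal A^c)\le C/n$.

**Variance.** Let $S(r)=\mathbb E\,h_y(X)h_y(X')$ at correlation $r\in[0,1)$. The Hermite expansion shows that $S$ is convex, and hypercontractivity gives $S(r)\le e^{2rR}$. Using convexity when $r\le1/R$, we obtain
$$S(r)-S(0)\le8rR\,e^{2rR}.\tag{7}$$
The density of $(X,X')$ relative to $\gamma_D\otimes\gamma_D$ is at most
$$(1-r^2)^{-D/2}\exp\Big(\frac{r(|x|^2+|x'|^2)}{2(1+r)}\Big).$$
Hence $S(r)\le\min\{e^R,e^D(1-r^2)^{-D/2}\}$. The geometric mean with weights $1-m/D$ and $m/D$ gives
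$$S(r)\le(e\Gamma)^m(1-r^2)^{-m/2}.\tag{8}$$

The variance in Lemma A.1 equals $\mathbb E[S(t^k)-S(0)]$, where $t$ has density at most $\sqrt n(1-t^2)^{m/2}$. We split the integral in two.

If $1-t^2>4B/k$, then $t^{k-4}\le e^{-B}$, so $t^kR\le nt^4/16$. By (7), this region contributes at most
$$Cn^{3/2}\int t^4e^{nt^2/8-mt^2/2}\,dt\le C/n.$$

If $u=1-t^2\le4B/k$, then $(1-u)^k\le(1+ku)^{-1}$ gives $u/(1-t^{2k})\le5B/k$. By (8), this region contributes at most $2\sqrt n(5e^2/C_0)^{m/2}\le C/n$.

Thus $H=F\circ U$ satisfies $\mathbb E\,\mathrm{TV}_\sigma(p_H,F\sharp\gamma_D)\le C/\sqrt n$.

**Lipschitz modification.** At a fixed $z$, $\nabla U(z)$ is independent of $U(z)$. It equals $\sqrt k/|z|$ times a standard Gaussian matrix on $z^\perp$. Since $\nabla F$ has $d$ rows and norm at most one, the usual bound on Gaussian matrices and concentration give
$$(\mathbb E\|\nabla H(z)\|^n)^{1/n}\le\frac{C\sqrt{k(d+n)}}{|z|},\qquad(\mathbb E|H(z)|^n)^{1/n}\le C\sqrt{d+n}.$$
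Let $\tilde H(z)=\chi(|z|/\sqrt n)H(z)$, where the cutoff $\chi$ equals one on $[1/2,2]$ and vanishes outside $[1/4,3]$. Then $\mathbb E\|\nabla\tilde H(z)\|^n\le L^n$ with $L=C\sqrt{k(1+d/n)}$.

Let $\mathcal M^n$ be the maximal function of $\|\nabla\tilde H\|^n$. The ball of radius $3\sqrt n$ has volume at most $(18\pi e)^{n/2}$, and $\gamma_n$ has density at most $(2\pi)^{-n/2}$. Therefore
$$\mathbb E\,\gamma_n(\mathcal M>41L)\le(9\sqrt e/41)^n\le e^{-n}.$$

Integration along segments and Minkowski's inequality bound the $L^n$ average of $|\tilde H-\tilde H(z)|$ over the ball of radius $r$ around $z$ by $r\mathcal M(z)$. For $r=|z-z'|$, the balls around $z$ and $z'$ share at least a fraction $2^{-n}$ of their volume. Averaging over the shared part gives
$$|\tilde H(z)-\tilde H(z')|\le2|z-z'|\big(\mathcal M(z)+\mathcal M(z')\big).$$
Extend $\tilde H$ from $\{\mathcal M\le41L\}$ to a $164L$-Lipschitz map $G$. It differs from $H$ on a set of expected measure at most $C/n$. Since $\Gamma\le C(4/\sigma)^{d/m-d/D}$, some realization satisfies both claims. ∎

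#### A.3.2 Matching Lower Bound

**Theorem A.8.** *Fix $\rho\ge1$ and let $\sigma$ be sufficiently small. Suppose $n/\rho\le d\le D$, $n\le D\le\rho n$, and $n\ge\sigma^{-2\rho-6}$. Put $\alpha=d/n-d/D$ and $\ell=\lceil\log(1/\sigma)\rceil$. There is a $1$-Lipschitz $F:\mathbb R^D\to\mathbb R^d$ such that every $G:\mathbb R^n\to\mathbb R^d$ with $\mathrm{TV}_\sigma(p_G,F\sharp\gamma_D)\le1/2$ satisfies*
$$\mathrm{Lip}(G)\ge c(\rho)\,\ell^{-7-6\alpha}\sigma^{-\alpha}.$$

In this regime, Theorem A.7 gives the upper bound $C(\rho)\sqrt{\log\ell}\,\sigma^{-\alpha}$.

***Proof of Theorem A.8.*** Constants depend only on $\rho$. The data consist of independent blocks, each supported on a floor with many thin bristles. Set
$$m=\lfloor n/\ell\rfloor,\qquad a=\lfloor d/m\rfloor-1,\qquad A=\lfloor D/m\rfloor,$$
$$b=\lfloor(\sigma\ell^6)^{-a/A}\rfloor,\qquad q=\lceil b^{(A-a)/a}\rceil,\qquad\eta=\ell^{-3}.$$
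Then $a\asymp A\asymp\ell$ and $a/A=d/D+O(1/\ell)$, so
$$b\asymp(\sigma\ell^6)^{-d/D},\qquad bq\asymp(\sigma\ell^6)^{-1}.\tag{9}$$

**The data.** Fix an injection $\iota:\{0,\dots,b-1\}^{A-a}\to\{0,\dots,q-1\}^a$. For $j=(j',j'')\in\{0,\dots,b-1\}^A$, define the *position* on the core $j+[\eta,1-\eta]^A$ to be $qj'+\iota(j'')\in\mathbb Z^a$. Distinct cores receive distinct positions. Each coordinate of the position is $(q/\eta)$-Lipschitz on the union of the cores, so it extends to $\mathbb R^A$ with that constant. Define the *height* to be $q/\eta$ times the distance to the complement of the cores.

A block maps $g\in\mathbb R^A$ to $\sigma\ell^2$ times the position and height at $b\Phi(g)$. Its Lipschitz constant is at most $\sigma\ell^2bq\sqrt{a+1}/\eta\le1$. Let $F$ consist of $m$ such blocks, padded with zeros. We discard the padding coordinates, which increases neither total variation nor Lipschitz constants.

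From now on, measure outputs in units of $\sigma\ell^2$, so that the noise is $W/\ell^2$. Each data block lies in
$$\Sigma=(\mathbb R^a\times\{0\})\cup(\mathbb Z^a\times\mathbb R).$$
Call a block *stray* if its distance from $\Sigma$ is at least $1/4$, and *tall* if its height is at least $7q/8$. Its *label* is the lattice point nearest to its position.

Put $\tau=C_1b^{-D/n}\le1$, with $C_1$ chosen below, and $L_0=q/(\tau\ell^3)\le\sigma^{-\rho-1}$. Suppose that $G$ meets the total variation bound and is $L_0$-Lipschitz in these units. By (9),
$$\sigma\ell^2L_0\asymp\ell^{-7-6\alpha}\sigma^{-\alpha},$$
so it suffices to reach a contradiction. Write $Y=G(Z)+W/\ell^2$, and let $\mu$ be the law of the noisy data.

**Few blocks are stray.** The function
$$\Psi(y)=\Big(\sum_i\big(\mathrm{dist}(y_i,\Sigma)-\tfrac18\big)_+^2\Big)^{1/2}$$
is $1$-Lipschitz, and $\int\Psi^2d\mu\le me^{-c\ell^4}$. Markov's inequality and the total variation bound give $\mathbb P(\Psi(Y)^2\le4me^{-c\ell^4})\ge1/4$. Also $\mathrm{Var}\,\Psi(Y)\le(L_0+1)^2$. By Chebyshev's inequality,
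$$\mathbb E\Psi(Y)^2\le C\big(me^{-c\ell^4}+(L_0+1)^2\big)\le C\ell\sigma^4m.$$
A stray block of $G(Z)$ contributes at least $1/256$ to $\Psi(Y)^2$ with conditional probability at least $1/2$. So the expected number of stray blocks is at most $\sigma^3m$.

**A short rotation preserves most labels.** Let $Z_t=Z\cos t+Z'\sin t$ for $0\le t\le\tau$, where $Z'$ is an independent copy of $Z$. Both $Z_t$ and its derivative have law $\gamma_n$. Let $\lambda_i$ be the length of the path of the $i$-th block of $G(Z_t)$, and $\lambda_i^*$ the length traveled while stray. Cauchy–Schwarz gives
$$\mathbb E\sum_i\lambda_i\le\tau L_0\sqrt{nm},\qquad\mathbb E\sum_i\lambda_i^*\le\tau L_0\sqrt{nm\sigma^3}.$$
Call a block *exceptional* if it is stray at time zero, its noise has norm above $1/16$, $\lambda_i\ge q/4$, or $\lambda_i^*\ge1/4$. Since $q\le1/\sigma$, the expected number of exceptional blocks is at most $Cm/\ell^2$.

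Suppose block $i$ is not exceptional and $Y_i$ is tall. Its path starts at height at least $3q/4$ and stays above $1/2$. Its initial position is within $1/4$ of a lattice point, which is the label of $Y_i$. Reaching distance $1/2$ from that point would require stray length at least $1/4$. Hence $G_i(Z_\tau)$ has the same label as $Y_i$.

Let $\mathcal U$ be the set of $y$ with at least $(1-1/\ell)m$ tall blocks. Let $\mathcal B(z)$ be the set of $y$ in which at least $(1-2/\ell)m$ blocks are tall and have the same label as the corresponding block of $G(z)$. A noisy data block fails to be tall with probability at most $4\eta A+e^{-c\ell^4}$. Markov's inequality now gives
$$\mu(\mathcal U)\ge1-C/\ell,\qquad\mathbb P\big(Y\in\mathcal U\setminus\mathcal B(Z_\tau)\big)\le C/\ell.\tag{10}$$

**There are too many labels.** A noisy data block is tall with a prescribed label with probability at most $b^{-A}+e^{-c\ell^4}\le2b^{-A}$. The first term uses that the cores have mass at most $b^{-A}$ and distinct lattice positions. The second accounts for the floor. By independence, for every $z$,
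$$\mu(\mathcal B(z))\le2^m(2b^{-A})^{(1-2/\ell)m}\le\beta:=e^{C_2n}b^{-D}.$$
Let $\mathcal V=\{y:\gamma_n\{z:y\in\mathcal B(z)\}\ge e^n\beta\}$. By Fubini and Markov's inequality, $\mu(\mathcal V)\le e^{-n}$.

On $\{|Z_\tau|^2\le2n\}$, the density of $(Z,Z_\tau)$ relative to $\gamma_n\otimes\gamma_n$ is at most $(2e/\tau)^n$. Taking $C_1=2e^{C_2+3}$, we obtain
$$\mathbb P\big(Y\in\mathcal B(Z_\tau)\setminus\mathcal V\big)\le\frac2n+\Big(\frac{2e}\tau\Big)^ne^n\beta=\frac2n+e^{-n}.$$
Together with (10), this shows that $\mathcal U\setminus\mathcal V$ has probability $1-o(1)$ under $\mu$ and $o(1)$ under the law of $Y$, as $\sigma\to0$. This contradicts the total variation bound. ∎

### A.4 Literature on Lipschitz Generators

| Work | Setting | Conclusion |
|---|---|---|
| [4, 5, 6] | Separated modes | Isoperimetry forces roughness or off-support mass |
| [7] | Uniform target, smaller latent | Trade-off between network size and accuracy |
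| [2] | Deterministic restoration | Roughness diverges as the joint error vanishes |
| [3] | Posterior sampling, assuming one-way functions | Computational hardness |
| Theorems A.2, A.5 | Smoothly generable data, fixed accuracy, any seed | Growing costs $\Theta(n)$ |
| Theorems A.7, A.8 | Smoothly generable data, total variation | Exponent $d/n-d/D$ |

The mode-separation bounds concern targets that have no smooth exact generator. Both of our hard examples have one, so the roughness comes from the pipeline.

Several proof ideas are borrowed. Placing a hard-to-invert function in the observed coordinates follows [3]; we use a random sparse parity system, as in Gallager's codes. Excluding stable solvers by forbidden configurations along a path is the overlap-gap method of Gamarnik and Sudan, developed in [8]. The ladder of labels follows [9], and Lemma A.4 is a continuous-time relative of the path-survival estimates in [8, 10]. Random substitution of Gaussian inputs appears, with a linear map, in [13]. The maximal-function modification comes from [14].

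## B Limitations

The lower bounds concern constructed distributions and have large constants. They do not show that natural images behave this way. The smooth full-resolution generators in the examples are not claimed to be DDIM maps. We analyze the squared reconstruction loss used in the theory of [1], whereas its experiments use LPIPS. The upper bounds establish existence and say nothing about training or network size. Finally, Theorem A.8 requires $n$ to be polynomially large in $1/\sigma$, and it matches Theorem A.7 only up to logarithmic factors.
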